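# A DETERMINANT PROOF OF THE CONCAVITY CONDITION FOR A JOINT PROBLEM OF PRICING AND RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouhtou and Erbs studied an operator who prices one offer per market and allocates bandwidth to it, facing a continuum of customers. For a positive differentiable demand distribution, they showed that the revenue, as a function of the quantity sold, is concave if and only if a certain elasticity is at most 2. We prove this theorem by dividing the rows of a 3 × 3 determinant by the quantities sold. Neither the revenue nor the inverse demand is differentiated, and the only computation is the second derivative of a reciprocal. We also determine exactly when the revenue is concave in the allocated capacity, and we recover the concavity of the network problem for Weibull distributions of shape at least 1.

**Keywords.** Revenue management, pricing, resource allocation, concavity, regular distributions.

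**Mathematics Subject Classification.** 90C25, 26A51, 91B24.

## 1. INTRODUCTION

Many revenue management problems become convex programs when quantities replace prices as decision variables. This requires the revenue to be concave in the quantity sold, and one would like to read that property directly from the demand distribution.

Bouhtou and Erbs [2] met this question in a bilevel model of a telecommunications network. Let $q(\alpha)$ be the demand captured when segment $\alpha$ is the marginal one. Their main result (Theorem 5.1 of [2]) states that, for a differentiable distribution, the revenue is concave in the quantity if and only if $qq''/(q')^2\le 2$. Their proof differentiates the implicitly defined inverse of $q$ twice and substitutes the result into the second derivative of the revenue.

The same condition is classical in economics, where it is the regularity assumption of Myerson [9]. Bulow and Roberts [4] identified Myerson's virtual value with the marginal revenue. This gives the shortest earlier proof known to us, which we recall in Remark 3.1; see Zou [11] for a recent account of the computation. It is also known that regularity amounts to convexity of the reciprocal of the demand. We refer to McAfee and McMillan [8] and Caplin and Nalebuff [5], and for later developments to Ewerhart [6], Schweizer and Szech [10] and Guo *et al.* [7].

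The marginal revenue argument still differentiates an inverse function. Our objective is to remove the analysis of the revenue altogether. Dividing the triple (1, quantity, revenue) by the quantity gives (1/quantity, 1, tariff). The revenue curve and the graph of the reciprocal demand therefore have the same three-point convexity test, and the theorem follows.

The underlying fact, that perspective maps preserve convexity, is standard; see Boyd and Vandenberghe [3, Sects. 2.3.3 and 3.2.6] and Artstein-Avidan *et al.* [1]. Neither this fact nor the criterion is new. Our contribution is the direct derivation of the criterion from it. We have not seen this derivation in print, although it is elementary enough to be folklore. No result of the papers cited is used in the proofs.

Section 2 describes the problem. Section 3 proves the theorem and then characterizes concavity with respect to the allocated capacity. Section 4 treats the Weibull distribution, and Section 5 concludes.

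## 2. THE PRICING AND RESOURCE ALLOCATION PROBLEM

We use the model of [2]. The operator has one offer on each market $k$, routed along a fixed path $\mathcal A(k)$, and allocates to it a capacity $y_k$. If $R_k(y_k)$ is the best revenue obtainable with this capacity and $c_e$ is the capacity of arc $e$, the problem is

$$
(\tilde P)\qquad \max_{y\ge 0}\ \sum_k R_k(y_k)\qquad\text{s.t.}\quad \sum_{k\,:\,e\in\mathcal A(k)}y_k\le c_e\quad\text{for every arc } e .
$$

The constraints are linear and the objective is separable. We therefore fix one market and drop the index $k$. Its data are:

- $T^c\ge0$, the tariff of the competition, and $\bar T>T^c$, the largest tariff allowed;
- $a$, the gap in features between the two offers: segment $s\ge0$ prefers the operator at tariff $T$ when $T\le T^c+as$;
- $\phi$, the demand distribution, which is continuous on $[0,+\infty[$, positive on $]0,+\infty[$ and of finite total mass.

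As in [2], the trivial case $a=0$ is excluded. We also exclude the case $a<0$, $T^c=0$, in which no revenue can be earned.

Segment $\alpha$ is indifferent between the two offers at the tariff $T(\alpha)=T^c+a\alpha$. This tariff lies in $[0,\bar T]$ exactly when $\alpha\in[0,\bar\alpha]$, and it attracts a demand $q(\alpha)$, where

$$
\begin{array}{lll}
\bar\alpha=(\bar T-T^c)/a, & q(\alpha)=\displaystyle\int_\alpha^{+\infty}\phi(s)\,ds & \text{if } a>0,\\[2mm]
\bar\alpha=-T^c/a, & q(\alpha)=\displaystyle\int_0^{\alpha}\phi(s)\,ds & \text{if } a<0 .
\end{array}
$$

In both cases, $q(\alpha)$ decreases strictly as $T(\alpha)$ increases. Thus $q$ is a homeomorphism from $[0,\bar\alpha]$ onto an interval $[\underline q,\bar q]$, and

$$
\theta\big(q(\alpha)\big)=T(\alpha)\,q(\alpha)
$$

defines a continuous function $\theta$ on $[\underline q,\bar q]$. This is the revenue as a function of the quantity sold.

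When $\phi$ is differentiable, let

$$
\Delta_1(\alpha)=\frac{\phi'(\alpha)}{\phi(\alpha)},\qquad \Delta_2(\alpha)=\frac{q'(\alpha)}{q(\alpha)} .
$$

The elasticity $\Delta_1/\Delta_2$ is defined on $]0,\bar\alpha]$. Conditions on it include the point $\alpha=0$ whenever it is defined there, that is, when $\phi(0)>0$, $q(0)>0$ and $\phi'(0)$ exists.

## 3. STUDY OF THE CONCAVITY OF THE REVENUE

### 3.1. Revenue as a function of the quantity sold

We write $\det(u_i,v_i,w_i)$ for the $3\times3$ determinant with rows $(u_i,v_i,w_i)$, $i=1,2,3$. For $u_1<u_2<u_3$, the inequality

$$
\det\big(1,u_i,f(u_i)\big)\ge0
$$

says that the middle point of the graph of $f$ lies on or below the chord. Required for all increasing triples, it is the definition of convexity. Reversing the rows changes the sign, so the same inequality for all decreasing triples is the definition of concavity.

**Lemma 3.1.** *Let $K\subset[0,\bar\alpha]$ be a closed interval. Then $\theta$ is concave on $q(K)$ if and only if $1/q$ is convex on $\{\alpha\in K: q(\alpha)>0\}$.*

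*Proof.* Take three points of $K$ with tariffs $T_1<T_2<T_3$ and quantities $q_1>q_2>q_3>0$. Dividing row $i$ by $q_i$ and permuting the columns cyclically gives

$$
\det\big(1,\ q_i,\ T_iq_i\big)=q_1q_2q_3\,\det\big(1,\ T_i,\ 1/q_i\big). \tag{1}
$$

The left side is non-negative for all such triples exactly when $\theta$ is concave, the possible endpoint $q=0$ being covered by continuity. The right side is non-negative for all such triples exactly when $1/q$ is convex in the tariff, or equivalently in $\alpha$, since $T(\alpha)$ is affine. $\square$

**Theorem 3.1** (Bouhtou and Erbs [2, Thm. 5.1]). *Let $\phi$ be differentiable on $]0,+\infty[$. Then $\theta$ is concave on $[\underline q,\bar q]$ if and only if*

$$
\frac{\Delta_1(\alpha)}{\Delta_2(\alpha)}\le 2\qquad\forall\alpha\in[0,\bar\alpha]. \tag{2}
$$

*Proof.* Since $q'=\pm\phi$, we have $\Delta_1=q''/q'$, and so

$$
\Big(\frac1q\Big)''=\frac{2(q')^2-qq''}{q^3}=\frac{(q')^2}{q^3}\Big(2-\frac{\Delta_1}{\Delta_2}\Big). \tag{3}
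$$

Thus (2) is the second derivative test for the convexity of $1/q$, and Lemma 3.1 applies with $K=[0,\bar\alpha]$. $\square$

The endpoints need no separate argument. A continuous function whose second derivative is non-negative inside an interval is convex on the whole interval, and a convex function has a non-negative second derivative at any endpoint where that derivative exists.

This completes the proof of the main theorem. The rest of the paper compares it with the earlier proof and draws its consequences.

**Remark 3.1** (the marginal revenue proof). In our notation, the classical argument has three steps:

1. Differentiating the inverse of $q$ gives $\theta'(q(\alpha))=T(\alpha)+a\,q(\alpha)/q'(\alpha)$.
2. The derivative of this expression in $\alpha$ is $a(2-\Delta_1/\Delta_2)$.
3. The signs of $a$ and $q'$ convert monotonicity in $\alpha$ into monotonicity in the quantity.

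That argument is already short, and the gain from (1) lies in the tools more than in the number of lines. The passage between tariff and quantity is now a row operation, with no derivative of $\theta$ or of an inverse function. Identity (1) uses only that the demand is positive and decreases strictly with the tariff. It also shows why $T^c$ and $a$ are absent from (2): they only reparametrize the argument of $1/q$ affinely.

### 3.2. Revenue as a function of the allocated capacity

We now pass from $\theta$ to the function $R$ of problem $(\tilde P)$. Let $Q(T)$ be the mass of the segments $s$ with $T\le T^c+as$, so that $Q(T(\alpha))=q(\alpha)$.

In the lower level problem of [2], the clients send a traffic $v(s)\in[0,\phi(s)]$ to the operator, with $\int v\le y$. Up to a constant, they minimize

$$
\int_0^{+\infty}(T-T^c-as)\,v(s)\,ds .
$$

The coefficient of $v(s)$ vanishes at one point at most. The clients therefore buy nothing where it is positive and as much as the capacity allows where it is negative. The quantity sold is $\min\{y,Q(T)\}$, and

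$$
R(y)=\max_{0\le T\le\bar T}\ T\min\{y,Q(T)\}. \tag{4}
$$

Only this expression of $R$ is used below. When $a>0$, we extend $\theta$ to $[0,\underline q]$ by $\theta(x)=\bar Tx$; the two definitions agree at $\underline q$. When $a<0$, we have $\underline q=0$ and no extension is needed.

**Lemma 3.2.** *For all $y\ge0$,*

$$
R(y)=\max\{\theta(x):0\le x\le\min(y,\bar q)\}.
$$

*Proof.* By (4), $R(y)$ is the maximum of $Tx$ subject to $0\le T\le\bar T$, $0\le x\le y$ and $x\le Q(T)$. The function $Q$ decreases strictly on $T([0,\bar\alpha])$. At the other allowed tariffs it equals $\bar q$ if $a>0$, and $0$ if $a<0$. Hence $x\le\bar q$, and for $0<x\le\bar q$ the largest allowed tariff with $Q(T)\ge x$ is $\theta(x)/x$. Maximizing first over $T$ gives the result. $\square$

Let $\hat q$ be the smallest maximizer of $\theta$ on $[\underline q,\bar q]$. It is also the smallest maximizer on $[0,\bar q]$, because $\theta$ increases strictly on $[0,\underline q]$.

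**Proposition 3.1.** *The function $R$ is concave on $[0,+\infty[$ if and only if $\theta$ is concave on $[\underline q,\hat q]$.*

*Proof.* Suppose that $\theta$ is concave on $[\underline q,\hat q]$. We have $\theta(x)\le\bar Tx$, with equality on $[0,\underline q]$, so the chords to the right of $\underline q$ starting at that point have slope at most $\bar T$. Hence $\theta$ is concave on $[0,\hat q]$. Being maximal at $\hat q$, it is non-decreasing on this interval. Lemma 3.2 then gives $R(y)=\theta(\min(y,\hat q))$, which is concave.

Conversely, suppose that $R$ is concave. Since $R(y)<R(\hat q)$ for $y<\hat q$, concavity makes $R$ strictly increasing on $[0,\hat q]$. For $y\le\hat q$, the maximum in Lemma 3.2 can therefore only be attained at $x=y$. Thus $\theta=R$ on $[0,\hat q]$, and $\theta$ is concave there. $\square$

**Corollary 3.1.** *Let $\phi$ be differentiable on $]0,+\infty[$. Then $R$ is concave on $[0,+\infty[$ if and only if*

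$$
\frac{\Delta_1(\alpha)}{\Delta_2(\alpha)}\le 2\qquad\text{for all }\alpha\in\,]0,\bar\alpha[\ \text{ such that } q(\alpha)<\hat q .
$$

*In particular, if (2) holds on every market, then $(\tilde P)$ is a concave maximization problem.*

*Proof.* Combine Proposition 3.1, Lemma 3.1 with $K=q^{-1}([\underline q,\hat q])$, and (3). The values of $\alpha$ in the statement form the interior of $K$. $\square$

**Remark 3.2.** The sufficiency of (2) for the concavity of $R$ is Corollary 5.1 of [2]. Condition (2) is not necessary for it, so the restriction $q(\alpha)<\hat q$ cannot be dropped. Take $T^c=a=1$, $\bar T=4$ and a smooth distribution with $q(\alpha)=(1+\alpha)^{-1/2}$ on $[0,3]$. Then $\Delta_1/\Delta_2=3$ on $[0,3]$ and $\theta(x)=1/x$ on $[1/2,1]$, but $R(y)=\min(4y,2)$ is concave.

## 4. CASE STUDY: THE WEIBULL DISTRIBUTION

A Weibull demand with total mass $d>0$, shape $\beta$ and scale $\eta>0$ is given by

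$$
\phi(\alpha)=d\,\frac{\beta}{\eta}\Big(\frac{\alpha}{\eta}\Big)^{\beta-1}e^{-t},\qquad t=\Big(\frac{\alpha}{\eta}\Big)^{\beta}.
$$

Lemma 3.1 allows us to treat this case without computing the elasticity.

**Theorem 4.1** (Bouhtou and Erbs [2, Thm. 6.1]). *If every market has a Weibull demand with shape $\beta\ge1$, then $(\tilde P)$ is a concave maximization problem.*

*Proof.* By Lemma 3.1 and Proposition 3.1, it is enough to show that $1/q$ is convex on each market.

If $a>0$, then $1/q=e^t/d$, which is convex because $t$ is convex in $\alpha$.

If $a<0$, then $q=d(1-e^{-t})$, and for $\alpha>0$,

$$
-\Big(\frac1q\Big)'=\frac1q\cdot\frac{\beta}{\alpha}\cdot\frac{t}{e^t-1}.
$$

The three factors are positive and decreasing in $\alpha$; for the last one, note that $(e^t-1)/t=\sum_{n\ge0}t^n/(n+1)!$. Hence $(1/q)'$ is increasing. $\square$

## 5. CONCLUSION

With one offer on each market, the concavity condition of Bouhtou and Erbs follows from the row operation (1) and the second derivative of $1/q$. The same identity, applied to the quantities up to the revenue maximizer, gives the exact condition for concavity in the allocated capacity.

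The argument relies on a single tariff determining the demand on a market. It does not address the case of several offers per market raised in [2].
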